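# The Proximal Surrogate Index with One Proxy: Long-Term Treatment Effects from Selection on Unobservables

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment records a treatment but not the long-term outcome, and an observational sample records the outcome but not the treatment. Hung and Chen (2026) identify the long-term effect in this design from two proxies of an unobserved confounder. We show that their theorem is order zero of a hierarchy of linear bridge equations whose completeness requirement weakens with the order. At higher orders, the second proxy can be dropped altogether, because unobserved selection into treatment and into the experiment takes its place. The error law of the remaining proxy is unknown, and the confounder may be continuous. The higher orders use two additional exclusion restrictions, and we prove that single-proxy identification fails without either one. With $k$ latent types, one proxy generically identifies the effect if and only if it has at least $k$ levels and the surrogate has at least $k+2$. At every finite order we give a multiply robust formula and conditions for root-$N$ inference.

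## 1 Introduction

**Motivation.** Decisions about a training program or a therapy are often made before its long-term outcomes are known. A common response is to measure short-term outcomes in a trial and learn their relation to the long-term outcome from administrative records.

**Challenges.** These records rarely say who was treated. In addition, traits such as ability affect both short-term and long-term outcomes. The relation learned from the records is then not causal, and the predicted effect can have the wrong sign.

**Existing Approaches.** The surrogate index of Athey et al. (2025) assumes that such confounding is absent. Hung and Chen (2026) allow it, given a proxy $W$ in both samples and a second proxy $Z$ in the observational sample. The second proxy must be excluded from the outcome and complete for the confounder. If the confounder has $k$ values, $Z$ needs at least $k$ values.

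**Research Question.** Can the long-term effect be identified when $Z$ is too coarse to be complete, or is not available at all?

**Our Contributions.** We answer this question using the *selection score* $V$. It consists of the latent density ratio between the two samples and the latent probability of treatment in the observational sample. Neither the confounder nor the treatment is recorded in that sample. Nevertheless, a recursion of linear equations in the observed data recovers every moment of $V$. This gives four results.

1. Theorem 1 identifies the effect from a bridge system of any order $J\le\infty$. Order zero is Theorem 1 of Hung and Chen. At order infinity, $Z$ need only be complete within level sets of $V$. If $V$ separates the latent types, $Z$ can be constant.
2. Theorem 2 identifies the effect with neither a second proxy nor an outcome bridge function. With several sites, it covers confounders of any finite dimension.
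3. Theorems 3 and 5 extend multiple robustness and asymptotic normality to every finite order.
4. Theorem 4 gives necessary and sufficient conditions for single-proxy identification with finitely many types.

Positive orders require more of the other variables. Some part of the surrogate must follow the same mechanism in both samples and be informative about treatment and confounder. Also, $W$ must have no effect of its own on the mean outcome. Theorem 4 shows that neither exclusion restriction can be removed.

**Related Literature.** Bridge functions come from proximal causal inference (Miao et al., 2018; Cui et al., 2024). Ghassami et al. (2022), Imbens et al. (2025) and Chen and Xie (2025) use them for long-term effects when treatment is recorded in both samples. In that setting, Kawato (2026) recovers a latent selection probability from a linear equation, provided that the experiment measures the confounding characteristic itself. Liu and Ghassami (2026) study separate treatment and outcome data, as we do. They allow direct effects, which we do not, but require an instrument for the surrogate and an additive outcome model.

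Other single-proxy methods rely on knowledge of the error mechanism (Kuroki and Pearl, 2014; see also Vollmer et al., 2026), or tie the confounder to the potential outcome (Park et al., 2024; Xu and Gretton, 2023). Iglesias-Alonso et al. (2025) replace the second proxy by a domain label and need as many domains as latent types. We use one observational sample and two experimental arms, whatever the number of types.

The closest ideas come from measurement error models. Hu (2008) and Hu and Schennach (2008) recover latent structure by diagonalization, and Deaner (2023) applies this approach to confounding. Carroll et al. (2010) obtain the eigenvalues from the difference between two samples. With finitely many types, our recursion takes powers of matrices of this kind. The new feature is that one sample is an unlabelled mixture of the two arms. Mazaheri et al. (2025) use recursive linear equations to obtain moments of latent treatment effects from two proxies. Our estimator follows the primal–dual construction of Bennett et al. (2023) and the cross-fitting of Chernozhukov et al. (2018).

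**Organization of the Paper.** Section 2 gives the model, and Section 3 recalls the two-proxy result. Sections 4 and 5 treat identification and estimation. Section 6 works through an example, and Section 7 concludes. Proofs are in Appendix A.

## 2 Setup and Notation

Let $G\in\{\mathrm E,\mathrm O\}$ label the experimental and observational samples, with laws $P_{\mathrm E}$ and $P_{\mathrm O}$. The variables in Table 1 take values in standard Borel spaces. The outcome and its potential values are real and square-integrable. A constant $Z$ represents the absence of a second proxy.

**Table 1.** Recorded variables.

| Variable | Meaning | Experiment | Observational sample |
|---|---|---|---|
| $A$ | Binary treatment | yes | no |
| $Y$ | Long-term outcome | no | yes |
| $S$ | Surrogates | yes | yes |
| $X$ | Covariates | yes | yes |
| $W$ | Proxy | yes | yes |
| $Z$ | Second proxy | no | optional |
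| $U$ | Confounder | no | no |

The target is $\tau_0=\mathbb E_{\mathrm E}[Y(1)-Y(0)]$. Write $e_a(X)=P_{\mathrm E}(A=a\mid X)$. Let $P_a$ be the law with density $1\{A=a\}/e_a(X)$ relative to $P_{\mathrm E}$, and let $\mathbb E_a$ be its expectation. The experiment identifies the law of $(W,S,X)$ under $P_0$ and $P_1$. Under $P_{\mathrm O}$, we take $S$ to have a conditional density $f(s\mid u,x)$ relative to a known probability measure $\mu$.

The next three assumptions are the parts of the model of Hung and Chen that we use. Appendix B gives the correspondence.

**Assumption 1 (Randomization and Latent Surrogacy).** $Y=Y(A)$ and $0<e_1(X)<1$. Under $P_{\mathrm E}$, $A\perp (Y(0),Y(1),U)\mid X$ and $A\perp Y\mid (S,U,X)$.

**Assumption 2 (Proxies).** $W\perp(A,S,Z)\mid(U,X,G)$. Under $P_{\mathrm O}$, $Z\perp Y\mid(S,U,X)$.

**Assumption 3 (Transportability).** $Y\perp G\mid(S,U,X)$ and $W\perp G\mid(U,X)$. The law of $(U,S,X)$ under $P_{\mathrm E}$ is absolutely continuous with respect to its law under $P_{\mathrm O}$.

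Define
$$m(U,S,X)=\mathbb E_{\mathrm O}[Y\mid U,S,X],\qquad K\theta(u,s,x)=\int\theta(w,s,x)\,P(dw\mid u,x).$$
The assumptions give $W\perp(A,S,Z,G)\mid(U,X)$. Hence $K\theta$ is the conditional mean of $\theta(W,S,X)$ given $(U,Z,S,X)$ under $P_{\mathrm O}$, and given $(U,S,X)$ under $P_a$. In the same two senses, $m$ is the conditional mean of $Y$. Let $\omega(U,S,X)$ be the density of $P_1-P_0$ relative to $P_{\mathrm O}$ on $(U,S,X)$. Then
$$\mathbb E_{\mathrm E}[Y(a)\mid X]=\mathbb E_a[m\mid X],\qquad \tau_0=\mathbb E_{\mathrm O}[\omega m].\tag{1}$$

## 3 The Proximal Surrogate Index and Its Limitations

### 3.1 Identification via Two Proxies

Hung and Chen assume that some $h_0(W,S,X)$ solves
$$\mathbb E_{\mathrm O}[Y-h_0\mid Z,S,X]=0,\tag{2}$$
and that $Z$ is complete for $U$ given $(S,X)$. They conclude that $Kh_0=m$, so that $\tau_0=\mathbb E_1[h_0]-\mathbb E_0[h_0]$.

### 3.2 Limitations and Motivation

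At each $(s,x)$, equation (2) imposes one restriction per value of $Z$. With no $Z$, it can be solved by functions that give any value of $\mathbb E_1[h_0]-\mathbb E_0[h_0]$, as Section 6 shows.

There is another source of restrictions. Suppose that a given latent type responds to treatment in the same way in both samples. Its observational surrogate distribution is then a mixture of its two experimental distributions, and the mixing weight is its probability of treatment. Types that select differently have different weights, so comparing the samples can distinguish them.

## 4 Restoring Identification via Selection

Let $\nu$ be the law of $(U,X)$ under $P_{\mathrm O}$. Let $\rho(U,X)$ be the density of its law under $P_{\mathrm E}$ relative to $\nu$, and put $\pi(U,X)=P_{\mathrm O}(A=1\mid U,X)$. The *selection score* is
$$V=(\rho(U,X),\pi(U,X)).$$
For a pair $\alpha=(i,j)$ of nonnegative integers, write
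$$|\alpha|=i+j,\qquad V^\alpha=\rho^i\pi^j,\qquad \alpha'=(i+1,j),\qquad \alpha''=(i,j+1).$$
We abbreviate the index $(0,0)$ to $0$.

**Assumption 4 (Exclusions and Overlap).**

- (a) A known function $R$ of $S$ satisfies $R\perp G\mid(A,U,X)$.
- (b) $\mathbb E_{\mathrm O}[Y\mid W,Z,S,U,X]=m(U,S,X)$.
- (c) $\rho$ is positive and bounded, and $0<\pi<1$.

Part (a) is a conditional form of the external validity assumption of Imbens et al. (2025). It lets the law of $U$ differ between samples. The variable $R$ may affect $Y$ freely, so it need not be a valid second proxy. Part (b) holds if $W$ is a measurement of $U$ with independent noise.

**Assumption 5 (Completeness of the Stable Surrogate).** If $g(A,U,X)\in L_1(P_{\mathrm O})$ and $\mathbb E_{\mathrm O}[g\mid R,X]=0$, then $g=0$ almost surely.

**Definition 1 (Ladder).** Functions $\theta_\alpha(W,X)\in L_2(P_{\mathrm O})$, $|\alpha|\le J$, form a *ladder of order $J$* if, for all $|\alpha|<J$ and all bounded $\phi(R,X)$,
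$$\mathbb E_{\mathrm O}[\theta_{\alpha'}\phi]=\mathbb E_1[\theta_{\alpha''}\phi]+\mathbb E_0[(\theta_\alpha-\theta_{\alpha''})\phi].\tag{3}$$

These equations are linear and involve only observed laws. The next lemma shows that each step multiplies a latent function by a coordinate of $V$.

**Lemma 1.** *Under Assumptions 1–5, square-integrable functions $\theta_\alpha(W,X)$ form a ladder if and only if $K\theta_\alpha=V^\alpha K\theta_0$ almost surely for all $|\alpha|\le J$. The "if" direction does not use Assumption 5.*

*Proof.* See Appendix A.1.

### 4.1 Identification via Outcome Bridges of Higher Order

Fix $J\in\{0,1,\dots,\infty\}$.

**Assumption 6 (Outcome Bridge of Order $J$).** There are $\psi_\alpha(W,X)$ and $h_\alpha(W,S,X)$ in $L_2(P_{\mathrm O})$, with $\psi_0=1$ and $h_0$ integrable under $P_0$ and $P_1$, such that
$$\mathbb E_{\mathrm O}[Y\psi_\alpha-h_\alpha\mid Z,S,X]=0,\qquad|\alpha|\le J.\tag{4}$$
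If $J\ge1$, then $(\psi_\alpha)$ is a ladder, and so is $(h_\alpha(\cdot,s,\cdot))$ for $\mu$-almost every $s$.

**Assumption 7 (Completeness of Order $J$).** If $g(U,S,X)\in L_2(P_{\mathrm O})$ and $\mathbb E_{\mathrm O}[V^\alpha g\mid Z,S,X]=0$ for all $|\alpha|\le J$, then $g=0$ almost surely.

At $J=0$, these are the two conditions of Section 3.1. Assumption 7 weakens as $J$ increases.

**Theorem 1 (Identification at Order $J$).** *Let Assumptions 1–3, 6 and 7 hold. If $J\ge1$, let Assumptions 4 and 5 hold as well. Then every outcome bridge of order $J$ satisfies $Kh_0=m$ almost surely, and*
$$\mathbb E_{\mathrm E}[Y(a)\mid X]=\mathbb E_{\mathrm E}[h_0(W,S,X)\mid A=a,X],\qquad \tau_0=\mathbb E_1[h_0]-\mathbb E_0[h_0].$$

*Proof.* See Appendix A.2.

The following conditions are sufficient for the hypotheses. The analyst need not know any of the functions or error laws that appear in them.

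**Proposition 1 (Primitive Conditions).** *Let Assumptions 1–4 hold.*

1. *At $J=\infty$, Assumption 7 is equivalent to completeness of $Z$ for $U$ given $(V,S,X)$. If $U$ is a function of $(V,X)$, it holds with constant $Z$. If in addition $U$ has at most $k$ values, $J=k-1$ suffices.*
2. *For bounded $Y$, Assumption 6 holds at every order, with each bridge function bounded, in either of the following cases.*
   - *(a) $U$ has finitely many values, and there are bounded $\theta^u(W,X)$ with $K\theta^u=1\{U=u\}$.*
   - *(b) $U$ has compact support in $\mathbb R^d$, and $W=U+\varepsilon$ with $\varepsilon\perp(U,X)$. The characteristic function of $\varepsilon$ has modulus at least $c(1+|t|)^{-\beta}$ for some $c,\beta>0$. The functions $\rho,\pi,m$ are smooth in $u$ on a neighborhood of the support, with each derivative bounded uniformly in $(u,s,x)$.*
3. *Assumption 5 holds if, under $P_{\mathrm O}$, $R=r(A,U,X)+\eta$, where $r(\cdot,\cdot,x)$ is injective, $\eta\perp(A,U,X)$, and the characteristic function of $\eta$ has no zeros.*

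*Proof.* See Appendix A.3.

### 4.2 Identification via the Ladder Alone

From here on, $Y$ is bounded. The next result uses neither $Z$ nor the functions $h_\alpha$. It places no smoothness or range condition on $m$.

**Theorem 2 (Identification with One Proxy).** *Let Assumptions 1–5 hold, and suppose there is a ladder $(\psi_\alpha)$ of order $\infty$ with $\psi_0=1$.*

1. *The laws of $(V,S,X)$ under $P_{\mathrm O}$, $P_0$ and $P_1$ are identified, and so is $m_V=\mathbb E_{\mathrm O}[Y\mid V,S,X]$.*
2. *If $\omega$ is a function of $(V,S,X)$, in particular if $U$ is a function of $(V,X)$, then*
$$\tau_0=\mathbb E_1[m_V]-\mathbb E_0[m_V].$$

*Proof.* See Appendix A.4.

A score with two coordinates can naturally separate a confounder of dimension one or two. Several sites remove this limit. The site may affect treatment, surrogates and outcome directly, so it need not be a valid proxy.

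**Corollary 1 (Several Sites).** *Let Assumptions 1–5 hold with $X=(T,\tilde X)$, $T\in\{1,\dots,L\}$ and $W\perp T\mid(U,\tilde X)$. Suppose the observational laws of $(U,\tilde X)$ given $T=t$ are mutually absolutely continuous.*

*Suppose also that there are square-integrable $\psi_{\alpha_1,\dots,\alpha_L}(W,\tilde X)$, with $\psi_{0,\dots,0}=1$, which satisfy (3) in each index $\alpha_t$ for all $\phi$ supported on $\{T=t\}$. Then Theorem 2 holds with $V$ replaced by $\mathbf V=(V(U,t,\tilde X))_{t\le L}$.*

*Proof.* See Appendix A.4.

For example, let $\operatorname{logit}\pi(u,t,\tilde x)=\beta_t^\top u+\gamma_t(\tilde x)$, where the $\beta_t$ span $\mathbb R^d$. Then $U$ is a function of $(\mathbf V,X)$. The construction that proves Proposition 1(2b) also supplies the ladder in this case.

### 4.3 Multiply Robust Identification

Let $J$ be finite. Let $b=(\psi_\alpha,h_\alpha)_{|\alpha|\le J}$ be any bounded array with $\psi_0=1$. Let $c$ consist of bounded multipliers $q_\alpha(Z,S,X)$ for $|\alpha|\le J$, together with $\phi_\alpha(R,X)$ and $\chi_\alpha(R,s,X)$ for $|\alpha|<J$. Put
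$$\langle b_\beta,c_\alpha\rangle=\psi_\beta(W,X)\phi_\alpha(R,X)+\int h_\beta(W,s,X)\chi_\alpha(R,s,X)\,\mu(ds),$$
and define
$$\begin{aligned}
H_1&=h_0-\sum_{|\alpha|<J}\langle b_{\alpha''},c_\alpha\rangle,\qquad
H_0=h_0+\sum_{|\alpha|<J}\langle b_\alpha-b_{\alpha''},c_\alpha\rangle,\\
H_{\mathrm O}&=\sum_{|\alpha|\le J}q_\alpha(Y\psi_\alpha-h_\alpha)+\sum_{|\alpha|<J}\langle b_{\alpha'},c_\alpha\rangle,\\
\Phi(b,c)&=\mathbb E_1[H_1]-\mathbb E_0[H_0]+\mathbb E_{\mathrm O}[H_{\mathrm O}].
\end{aligned}$$
Call $c$ a *surrogate bridge of order $J$* if $\Phi(b,c)$ does not depend on $b$. This is again a linear condition on the observed laws.

Take working propensities $\tilde e_a$ bounded away from zero and bounded working regressions $\bar H_a(X)$. Set
$$H_{\mathrm E}=\sum_{a=0}^1(2a-1)\left\{\frac{1\{A=a\}}{\tilde e_a(X)}\bigl(H_a-\bar H_a(X)\bigr)+\bar H_a(X)\right\}.$$

**Theorem 3 (Multiply Robust Identification).** *Let Assumptions 1–4 hold, together with one of the following conditions.*

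- *(i) $b$ is an outcome bridge of order $J$, and Assumptions 5 and 7 hold.*
- *(ii) $c$ is a surrogate bridge of order $J$, and $\mathbb E_{\mathrm O}[g(U,X)\mid W,X]=0$ implies $g=0$ for integrable $g$.*

*Then $\Phi(b,c)=\tau_0$. If also $\tilde e_a=e_a$ for both $a$, or $\bar H_a=\mathbb E_a[H_a\mid X]$ for both $a$, then*
$$\tau_0=\mathbb E_{\mathrm E}[H_{\mathrm E}]+\mathbb E_{\mathrm O}[H_{\mathrm O}].$$

*Proof.* See Appendix A.5.

Surrogate bridges can exist without a second proxy.

**Proposition 2 (Existence of Surrogate Bridges).** *Let Assumptions 1–4 hold, let $U$ have $k$ values, and let $J\ge k-1$. Suppose the $k$ points $V(u,x)$ are separated uniformly in $x$, and $\omega$, $f$ and $1/\rho$ are bounded. Suppose there are bounded $\phi^{a,u}(R,X)$ with $\mathbb E[\phi^{a,u}\mid A,U,X]=1\{A=a,U=u\}$. Then there is a surrogate bridge of order $J$ that does not depend on $Z$.*

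*Proof.* See Appendix A.6.

### 4.4 Necessary and Sufficient Conditions

Let $\mathcal F(k,\ell,n)$ be the following model, with $k,n\ge2$. There is no $X$ or $Z$, the outcome is binary, and $U,W,S$ have $k,\ell,n$ values respectively. Assumptions 1–4 hold with $R=S$, and all cell probabilities are positive. Apart from the assignment probability, the parameters are
$$\lambda(u)=P_{\mathrm E}(u),\quad \nu_a(u)=P_{\mathrm O}(a,u),\quad F_a(u,s)=P(s\mid a,u),\quad K(u,w)=P(w\mid u),\quad m(u,s).$$
We say that $\tau_0$ is *identified at a parameter* if every parameter of the model with the same observed law has the same $\tau_0$.

**Theorem 4 (Exact Conditions for One Proxy).**

1. *Fix all parameters except $m$. Suppose $K$ has rank $k$ and the $2k$ rows of $F_0$ and $F_1$ are linearly independent. If $\omega$ is a function of $(V,S)$, then $\tau_0$ is identified for every $m$. Otherwise it is unidentified for every $m$ outside a hyperplane.*
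2. *The effect is identified at Lebesgue-almost every parameter of $\mathcal F(k,\ell,n)$ if and only if*
$$\ell\ge k\quad\text{and}\quad n\ge k+2.$$
3. *Suppose the model is enlarged by dropping either Assumption 4(a) or Assumption 4(b). Then $\tau_0$ is unidentified at almost every parameter of $\mathcal F(k,\ell,n)$, however large $\ell$ and $n$ are.*

*Proof.* See Appendix A.7.

Part 1 shows that the condition on $\omega$ in Theorem 2 is sharp. Part 2 shows that Assumption 5, which requires $n\ge2k$, can generically be relaxed to $n\ge k+2$ and no further.

## 5 Estimation and Inference

### 5.1 Cross-Fitted Estimator

Take independent IID samples of sizes $N_{\mathrm E}$ and $N_{\mathrm O}$, with $N=N_{\mathrm E}+N_{\mathrm O}$ and $N_{\mathrm E}/N\to\kappa\in(0,1)$. Fix a finite $J$. Split each sample into the same fixed number of folds, with sizes differing by at most one.

For each fold, fit $(\hat b,\hat c,\hat e_a,\hat{\bar H}_a)$ on the other folds, and evaluate the scores of Section 4.3 on the held-out observations. Define
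$$\hat\tau=\frac1{N_{\mathrm E}}\sum_{i:G_i=\mathrm E}\hat H_{\mathrm E,i}+\frac1{N_{\mathrm O}}\sum_{i:G_i=\mathrm O}\hat H_{\mathrm O,i}.$$

### 5.2 Asymptotic Properties

Since $\Phi$ is affine in each argument,
$$B(\delta b,\delta c)=\Phi(b+\delta b,c+\delta c)-\Phi(b+\delta b,c)-\Phi(b,c+\delta c)+\Phi(b,c)$$
is bilinear and does not depend on $(b,c)$.

The norm of an array is the sum of the $L_2$ norms of its components, under every law against which they are integrated in $\Phi$. These laws are $P_{\mathrm O},P_0,P_1$ and their products with $\mu$. Define weak norms by
$$\|\delta b\|_w=\sup_{\|\delta c\|\le1}|B(\delta b,\delta c)|,\qquad \|\delta c\|_w=\sup_{\|\delta b\|\le1}|B(\delta b,\delta c)|.$$
By Cauchy–Schwarz, each is at most a constant times the corresponding strong norm.

**Assumption 8 (Convergence Rates).** There are a bounded outcome bridge $b^*$ and a surrogate bridge $c^*$ of order $J$. The fitted functions are uniformly bounded, and $e_a,\hat e_a$ are bounded away from zero. In each fold, put
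$$\delta_e=\sum_a\|\hat e_a-e_a\|_{L_2(P_{\mathrm E})},\qquad \delta_H=\sum_a\|\hat{\bar H}_a-\mathbb E_a[\hat H_a\mid X]\|_{L_2(P_{\mathrm E})}.$$
The quantities $\delta_e$, $\delta_H$, $\|\hat b-b^*\|$ and $\|\hat c-c^*\|$ are $o_P(1)$, and
$$\delta_e\delta_H+\min\bigl\{\|\hat b-b^*\|_w\|\hat c-c^*\|,\ \|\hat b-b^*\|\,\|\hat c-c^*\|_w\bigr\}=o_P(N^{-1/2}).$$

This is a high-level condition of the same kind as that of Hung and Chen. We do not derive rates for particular learners.

**Theorem 5 (Asymptotic Normality).** *Let Assumptions 1–5, 7 and 8 hold. Let $H^*_{\mathrm E}$ and $H^*_{\mathrm O}$ be the scores at $(b^*,c^*)$ with the true propensities and regressions. Then*
$$\sqrt N(\hat\tau-\tau_0)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad
\sigma^2=\frac{\operatorname{Var}_{\mathrm E}(H^*_{\mathrm E})}{\kappa}+\frac{\operatorname{Var}_{\mathrm O}(H^*_{\mathrm O})}{1-\kappa}.$$
*Substituting $N_{\mathrm E}/N$ and the sample variances of the cross-fitted scores estimates $\sigma^2$ consistently. If $\sigma^2>0$, the resulting Wald interval has asymptotically nominal coverage.*

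*Proof.* See Appendix A.8.

## 6 A Numerical Example

Let $U$ be a fair binary variable in both samples, and let $\pi(u)=1/4+u/2$. There is no $X$ or $Z$. The variables $W$ and $S_1$ are copies of $U$, and $S_2$ is a copy of $A$. Each copy is flipped independently with probability $1/4$. Take $R=S=(S_1,S_2)$ and a binary outcome with
$$m(u,s)=\tfrac15+\tfrac35u+\tfrac1{10}s_1-\tfrac1{20}s_2.$$
Both surrogates affect the outcome, so neither can serve as $Z$. Treatment raises $P(S_2=1)$ by $1/2$, and hence $\tau_0=-1/40$.

By Bayes' rule, changing $S_2$ from 0 to 1 raises $P_{\mathrm O}(U=1\mid S)$ by $4/21$. It raises $P_{\mathrm O}(U=1\mid W,S)$ by $39/256$ on average over $(W,S_1)$. This gives the first two rows of Table 2.

Adding $t\{W-\mathbb E_{\mathrm O}[W\mid S]\}$ to a solution of (2) gives another solution and changes the implied effect by $-t/21$. This gives the third row.

**Table 2.** Population values when the true effect is $-1/40$.

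| Method | Value |
|---|---|
| Surrogate index | $9/280$ |
| Surrogate index, adjusting for $W$ | $53/2560$ |
| Outcome bridge of order zero | Any real number |
| Outcome bridge of order one | $-1/40$ |

For the last row, the matrix of $S$ given $(U,A)$ is a Kronecker product of invertible matrices, so Assumption 5 holds. Assumptions 6 and 7 follow from Proposition 1. The solution has $\psi_{(0,1)}=W$ and $h_0=-\tfrac1{10}+\tfrac65W+\tfrac1{10}S_1-\tfrac1{20}S_2$.

## 7 Conclusion

When a surrogate mechanism is shared by the two samples, selection on unobservables can do the work of a second proxy. The resulting equations remain linear, and they reduce to the proximal surrogate index at order zero.

The gain requires selection. If $V$ is constant given $X$, as it is when one trial is split at random into two samples, the higher orders add nothing. Efficiency bounds at positive orders and estimation rates for growing $J$ remain open.

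## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put $F_a\phi(u,x)=\mathbb E[\phi(R,X)\mid A=a,U=u,X=x]$. By Assumption 4(a), this function is the same in both samples. By randomization, $(U,X)$ has law $\rho\,d\nu$ under each $P_a$. Since $W\perp(A,S,G)\mid(U,X)$,
$$\mathbb E_{\mathrm O}[\theta\phi]=\int K\theta\,\{\pi F_1\phi+(1-\pi)F_0\phi\}\,d\nu,\qquad \mathbb E_a[\theta\phi]=\int\rho\,K\theta\,F_a\phi\,d\nu.$$
These integrals exist because $\rho$ is bounded. Define the residuals
$$r'_\alpha=K\theta_{\alpha'}-\rho K\theta_\alpha,\qquad r''_\alpha=K\theta_{\alpha''}-\pi K\theta_\alpha.$$
Let $\Lambda_\alpha(\theta;\phi)$ be the left side of (3) minus its right side. Substitution gives
$$\Lambda_\alpha(\theta;\phi)=\int\Bigl[r'_\alpha\{\pi F_1\phi+(1-\pi)F_0\phi\}-\rho r''_\alpha(F_1\phi-F_0\phi)\Bigr]d\nu.\tag{5}$$
If $K\theta_\alpha=V^\alpha K\theta_0$ for all $\alpha$, both residuals vanish and (3) holds.

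Conversely, (5) equals $\mathbb E_{\mathrm O}[g\phi]$, where
$$g=r'_\alpha-\rho r''_\alpha\left(\frac A\pi-\frac{1-A}{1-\pi}\right).$$
This function is integrable, since $\mathbb E_{\mathrm O}|g|\le\int(|r'_\alpha|+2\rho|r''_\alpha|)\,d\nu$. If (3) holds for every bounded $\phi$, Assumption 5 gives $g=0$. Conditioning on $(U,X)$ gives $r'_\alpha=0$, and then $\rho>0$ gives $r''_\alpha=0$. Induction on $|\alpha|$ completes the proof. ∎

### A.2 Proof of Theorem 1

Suppose $J\ge1$. Lemma 1 gives $K\psi_\alpha=V^\alpha$. For $\mu$-almost every $s$, it also gives $Kh_\alpha=V^\alpha Kh_0$ almost everywhere under $\nu$. By Fubini's theorem, the latter identity holds almost everywhere under $\nu\otimes\mu$. It therefore holds $P_{\mathrm O}$-almost surely, because $S$ has a conditional density.

By Assumption 4(b) and the conditional independence of $W$,
$$\mathbb E_{\mathrm O}[Y\psi_\alpha-h_\alpha\mid U,Z,S,X]=mK\psi_\alpha-Kh_\alpha=V^\alpha(m-Kh_0).$$
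For $\alpha=0$ this needs only Assumptions 2 and 3, so it also covers $J=0$. Equation (4) now reads
$$\mathbb E_{\mathrm O}[V^\alpha(m-Kh_0)\mid Z,S,X]=0,\qquad|\alpha|\le J.$$

The function $m-Kh_0$ is square-integrable, so Assumption 7 gives $Kh_0=m$ almost surely under $P_{\mathrm O}$. By the overlap in Assumption 3, the same holds under $P_a$. Thus $\mathbb E_a[h_0\mid X]=\mathbb E_a[m\mid X]$, and (1) gives the result. ∎

### A.3 Proof of Proposition 1

**Part 1.** Suppose $\mathbb E_{\mathrm O}[V^\alpha g\mid Z,S,X]=0$ for all $\alpha$. For bounded $\phi(Z,S,X)$, consider the finite signed measure
$$D\mapsto\mathbb E_{\mathrm O}[g\phi\,1\{V\in D\}].$$
It has compact support and zero moments, so it vanishes by the Weierstrass theorem. Hence $\mathbb E_{\mathrm O}[g\mid V,Z,S,X]=0$. The converse follows by iterated expectations, which proves the equivalence. If $U$ is a function of $(V,X)$, this conditional expectation is $g$ itself.

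Now let $U$ have at most $k$ values. For almost every $x$, the points $V(u,x)$ are distinct as $u$ ranges over the conditional support. With the product taken over that support, the polynomial
$$L_{u,x}(v)=\prod_{\tilde u\ne u}\frac{\{v-V(\tilde u,x)\}^\top\{V(u,x)-V(\tilde u,x)\}}{|V(u,x)-V(\tilde u,x)|^2}\tag{6}$$
has degree at most $k-1$ and satisfies $L_{u,X}(V)=1\{U=u\}$. The equations of order $k-1$ therefore give $g(u,S,X)P_{\mathrm O}(U=u\mid Z,S,X)=0$ for every $u$. Thus $g=0$.

**Part 2.** It suffices to find bounded functions with $K\psi_\alpha=V^\alpha$ and $Kh_\alpha=V^\alpha m$, taking $\psi_0=1$. Lemma 1 then gives the ladder equations, and the calculation in A.2 gives (4). Let $g$ denote either target function.

In case (a), take $\theta=\sum_u g(u,s,x)\theta^u(w,x)$.

In case (b), multiply $g$ by a smooth, compactly supported cutoff in $u$ that equals one on the support of $U$. Write the product as $\int e^{it^\top u}\hat g(t,s,x)\,dt$. The function $\hat g$ decays faster than every power of $|t|$, uniformly in $(s,x)$. Hence
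$$\theta(w,s,x)=\operatorname{Re}\int e^{it^\top w}\frac{\hat g(t,s,x)}{\mathbb E[e^{it^\top\varepsilon}]}\,dt$$
is bounded. Fubini's theorem gives $K\theta=g$.

**Part 3.** Condition on $X=x$, and push the finite signed measure $g\,dP_{\mathrm O}(a,u\mid x)$ forward by $r(\cdot,\cdot,x)$. If $\mathbb E_{\mathrm O}[g\mid R,X]=0$, then for almost every $x$ the convolution of this image with the law of $\eta$ is zero. Taking Fourier transforms shows that the image is zero. An injective Borel map between standard Borel spaces has a measurable inverse on its range, so $g=0$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Lemma 1 gives $K\psi_\alpha=V^\alpha$. For bounded $\phi(S,X)$, it follows that
$$\mathbb E_j[\psi_\alpha\phi]=\mathbb E_j[V^\alpha\phi]\quad(j=0,1,\mathrm O),\qquad \mathbb E_{\mathrm O}[Y\psi_\alpha\phi]=\mathbb E_{\mathrm O}[YV^\alpha\phi].\tag{7}$$
The last equality uses Assumption 4(b).

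Being a ladder is a property of the observed laws. Two models that satisfy Assumptions 1–5 and have the same observed laws therefore satisfy (7) with the same left sides. In both models $V$ is bounded. By the Weierstrass argument of A.3, they have the same three laws of $(V,S,X)$. They also have the same signed measure $D\mapsto\mathbb E_{\mathrm O}[Y1\{(V,S,X)\in D\}]$, whose density is $m_V$. This proves Part 1.

If $\omega$ is a function of $(V,S,X)$, then (1) gives
$$\tau_0=\mathbb E_{\mathrm O}[\omega m]=\mathbb E_{\mathrm O}[\omega m_V]=\mathbb E_1[m_V]-\mathbb E_0[m_V].$$

For the corollary, $K\psi_{\alpha_1,\dots,\alpha_L}$ depends only on $(U,\tilde X)$. Apply A.1 on $\{T=t\}$. It shows that the two steps in $\alpha_t$ multiply this function by the two coordinates of $V(U,t,\tilde X)$. By mutual absolute continuity, these identities and the bound on $\rho$ hold at every site. Hence
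$$K\psi_{\alpha_1,\dots,\alpha_L}=\prod_tV(U,t,\tilde X)^{\alpha_t},$$
and the preceding proof applies to $\mathbf V$. ∎

### A.5 Proof of Theorem 3

Rearranging the definition of $\Phi$ gives
$$\begin{aligned}
\Phi(b,c)={}&\mathbb E_1[h_0]-\mathbb E_0[h_0]+\sum_{|\alpha|\le J}\mathbb E_{\mathrm O}[q_\alpha(Y\psi_\alpha-h_\alpha)]\\
&+\sum_{|\alpha|<J}\left\{\Lambda_\alpha(\psi;\phi_\alpha)+\int\Lambda_\alpha\bigl(h(\cdot,s,\cdot);\chi_\alpha(\cdot,s,\cdot)\bigr)\mu(ds)\right\}.
\end{aligned}\tag{8}$$

**Case (i).** Both sums vanish, and Theorem 1 gives $\Phi(b,c)=\tau_0$.

**Case (ii).** Put $\bar q_\alpha=\mathbb E_{\mathrm O}[q_\alpha\mid U,S,X]$. The first line of (8) equals
$$\mathbb E_{\mathrm O}[\omega Kh_0]+\sum_\alpha\mathbb E_{\mathrm O}[\bar q_\alpha(mK\psi_\alpha-Kh_\alpha)],\tag{9}$$
and the second line is given by (5).

In these expressions, replace $K\psi_\alpha$ and $Kh_\alpha$ by arbitrary bounded $g_\alpha(u,x)$ and $\tilde g_\alpha(u,s,x)$, with $g_0=1$. The result is a functional of the form
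$$\tilde\Phi(g,\tilde g)=\text{constant}+\sum_{\alpha\ne0}\int \xi_\alpha g_\alpha\,d\nu+\sum_\alpha\iint\tilde \xi_\alpha\tilde g_\alpha\,d\nu\,d\mu,$$
with integrable coefficients $\xi_\alpha$ and $\tilde\xi_\alpha$.

Since $\Phi$ is constant in $b$, varying $\psi_\alpha$ gives $\mathbb E_{\mathrm O}[\xi_\alpha\theta(W,X)]=0$ for every bounded $\theta$. Completeness of $W$ gives $\xi_\alpha=0$. Varying $h_\alpha$ by $\theta(w,x)1\{s\in D\}$ similarly gives $\int_D\tilde\xi_\alpha\,d\mu=0$ almost everywhere, for every Borel set $D$. Thus $\tilde\xi_\alpha$ integrates to zero over all rectangles and vanishes.

Hence $\tilde\Phi$ is constant. Evaluate it at $g_\alpha=V^\alpha$ and $\tilde g_\alpha=V^\alpha m$. Every residual in (5) vanishes, as does the sum in (9). The constant is therefore $\mathbb E_{\mathrm O}[\omega m]=\tau_0$.

**The experimental score.** Conditioning on $X$ gives
$$\mathbb E_{\mathrm E}[H_{\mathrm E}]+\mathbb E_{\mathrm O}[H_{\mathrm O}]-\Phi(b,c)
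=\sum_a(2a-1)\,\mathbb E_{\mathrm E}\!\left[\Bigl(\frac{e_a}{\tilde e_a}-1\Bigr)\bigl(\mathbb E_a[H_a\mid X]-\bar H_a\bigr)\right].\tag{10}$$
The right side is zero if either working model is correct. ∎

### A.6 Proof of Proposition 2

Expand $\sum_u\omega(u,s,x)L_{u,x}(v)$ in monomials, using (6). The coefficients $q_\alpha(s,x)$ are bounded and satisfy $\sum_\alpha V^\alpha q_\alpha=\omega$. With this choice, (9) minus $\tau_0$ equals
$$\sum_\alpha\mathbb E_{\mathrm O}\bigl[q_\alpha\{m(K\psi_\alpha-V^\alpha)-(Kh_\alpha-V^\alpha Kh_0)\}\bigr].\tag{11}$$

For any array $\theta$, the differences $D_\alpha=K\theta_\alpha-V^\alpha K\theta_0$ satisfy
$$D_0=0,\qquad D_{\alpha'}=r'_\alpha+\rho D_\alpha,\qquad D_{\alpha''}=r''_\alpha+\pi D_\alpha.$$
Iterate these relations along a fixed path from $0$ to each $\alpha$. The $\psi$-part of (11) becomes
$$\sum_{|\beta|<J}\int(t'_\beta r'_\beta+t''_\beta r''_\beta)\,d\nu,$$
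where $t'_\beta$ and $t''_\beta$ are bounded functions of $(u,x)$ that do not depend on $b$.

A linear combination of the $\phi^{a,u}$, with coefficients depending on $x$, gives a bounded $\phi_\beta$ such that
$$F_a\phi_\beta=-t'_\beta+(a-\pi)\,t''_\beta/\rho.$$
By (5), $\Lambda_\beta(\psi;\phi_\beta)$ cancels the $\beta$th term.

The $h$-part of (11) has the same form under $\nu\otimes\mu$. Its coefficients are bounded because $f$ is bounded. The same construction at each $s$ gives functions $\chi_\beta$ that cancel it. Thus (8) equals $\tau_0$ for all $b$. ∎

### A.7 Proof of Theorem 4

**Observationally equivalent parameters.** Put $d_a(u)=\nu_a(u)/\lambda(u)$. The pair $d=(d_0,d_1)=((1-\pi)/\rho,\pi/\rho)$ is a one-to-one function of $V$. Define $k\times n$ matrices entrywise by
$$Q_a=\lambda F_a,\qquad Q_{\mathrm O}=d_0Q_0+d_1Q_1,\qquad Q_Y=mQ_{\mathrm O}.$$
Apart from the assignment probability, the observed law is equivalent to the four matrices $K^\top Q_j$, $j\in\{0,1,\mathrm O,Y\}$. Moreover,
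$$\omega=(Q_1-Q_0)/Q_{\mathrm O},\qquad \tau_0=\sum_{u,s}\omega(u,s)Q_Y(u,s).$$

Suppose $K$ and $Q_0$ have rank $k$, and mark an observationally equivalent parameter by a star. The matrix $K^{*\top}Q_0^*=K^\top Q_0$ has rank $k$. Hence $K^{*\top}$ and $K^\top$ are injective and have the same range. There is therefore an invertible $C$ with
$$K=C^\top K^*,\qquad Q_j^*=CQ_j.\tag{12}$$
The columns of $C$ sum to one, because the rows of $K$ and $K^*$ do. Since the starred parameter satisfies Assumption 4(a), each row $v$ of $C$ satisfies, for some $d^*\in\mathbb R^2$,
$$\Xi(v,d^*):=v(Q_{\mathrm O}-d_0^*Q_0-d_1^*Q_1)=\sum_{u,a}v_u\lambda(u)\{d_a(u)-d_a^*\}F_a(u,\cdot)=0.\tag{13}$$

The converse needs no rank condition. Let $C$ be invertible with unit column sums, and let each row satisfy (13) with positive $d^*$. Suppose the matrices $K^*,Q_0^*,Q_1^*,Q_Y^*$ and $Q_{\mathrm O}^*-Q_Y^*$ defined by (12) have positive entries. Then
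$$\lambda^*=C\lambda,\qquad F_a^*=Q_a^*/\lambda^*,\qquad \nu_a^*=d_a^*\lambda^*,\qquad m^*=Q_Y^*/Q_{\mathrm O}^*$$
define, with $K^*$, an observationally equivalent parameter of $\mathcal F$.

Let $\iota_u$ denote the $u$th unit row vector. Let $C_\epsilon$ have rows $\iota_1+\epsilon\iota_2,\ (1-\epsilon)\iota_2,\ \iota_3,\dots,\iota_k$. This matrix relabels a fraction $\epsilon$ of type 2 as type 1, and the positivity conditions hold for small $\epsilon>0$. With $p_u=Q_{\mathrm O}(u,s)$, the new values of $\omega$ and $m$ for type 1 are averages with weights $p_1$ and $\epsilon p_2$. Expanding their product gives
$$\tau_0^*-\tau_0=-\sum_s\frac{\epsilon p_1p_2}{p_1+\epsilon p_2}\{\omega(1,s)-\omega(2,s)\}\{m(1,s)-m(2,s)\}.\tag{14}$$
This is nonzero for small $\epsilon>0$ whenever
$$\sum_sQ_{\mathrm O}(2,s)\{\omega(1,s)-\omega(2,s)\}\{m(1,s)-m(2,s)\}\ne0.\tag{15}$$

**Part 1.** By linear independence, (13) forces $v_u=0$ unless $d(u)=d^*$. Each row of $C$ is thus supported on one level set of $V$. If $\omega$ is a function of $(V,S)$, then $\omega^*(\tilde u,s)=\omega(u,s)$ whenever $C_{\tilde uu}\ne0$. Consequently,
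$$\tau_0^*=\sum_{\tilde u,u,s}C_{\tilde uu}\,\omega(u,s)Q_Y(u,s)=\tau_0.$$

Otherwise two types, say 1 and 2, have the same $V$ but different rows of $\omega$. Every row of $C_\epsilon$ then satisfies (13), and (15) holds for all $m$ outside a hyperplane.

**Part 2, sufficiency.** Let $\ell\ge k$ and $n\ge k+2$. At almost every parameter, $K$ and $Q_0$ have rank $k$ and the $d(u)$ are distinct.

We use three facts about semialgebraic sets and maps (Bochnak et al., 1998). Images do not increase dimension. The dimension of a set is at most that of its image plus the largest dimension of a fiber. A set of less than full dimension is null.

Fix $\lambda,\nu_0,\nu_1$. Consider vectors $z\in\mathbb R^{2k}$ of the form
$$z_{a,u}=v_u\lambda(u)\{d_a(u)-d_a^*\}.$$
Summing (13) over $s$ shows that a solution must have $\sum_{a,u} z_{a,u}=0$. This is a nontrivial polynomial equation in $(v,d^*)\in\mathbb R^{k+2}$. The corresponding vectors $z$ therefore form a semialgebraic cone of dimension at most $k+1$. Its unit vectors form a set of dimension at most $k$.

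The arrays $(F_0,F_1)$ with unit row sums form an affine space of dimension $2k(n-1)$. For a fixed such unit vector $z$, the map $F\mapsto\sum_{a,u} z_{a,u}F_a(u,\cdot)$ sends this space onto the zero-sum subspace of $\mathbb R^n$. Its zero set has codimension $n-1$. Hence the arrays annihilated by some such $z$ form a set of dimension at most
$$k+2k(n-1)-(n-1)<2k(n-1).$$

By Fubini's theorem, at almost every parameter (13) forces $z=0$. As in Part 1, each row of $C$ is supported on a level set of $V$. These sets are singletons, so $\tau_0^*=\tau_0$.

**Part 2, necessity of $\ell\ge k$.** Let $\ell<k$. Choose parameters for which $\omega(\cdot,1)$ is not constant, and choose $z\perp\mathbf 1$ with $z^\top\omega(\cdot,1)\ne0$. Take independent vectors $y_1,\dots,y_{\ell-1}$ orthogonal to $\mathbf 1$ and $z$, and put $y_\ell=-\sum_{w<\ell}y_w$.

For small $\delta>0$, the columns $\mathbf 1/\ell+\delta y_w$ define a valid $K$ such that $[K,\omega(\cdot,1)]$ has rank $\ell+1$. This rank condition persists on an open set of parameters.

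At each point of that set, some $\tilde z$ satisfies $K^\top\tilde z=0$ and $\tilde z^\top\omega(\cdot,1)\ne0$. Change $m$ so that a small multiple of $\tilde z$ is added to $Q_Y(\cdot,1)$. The observed law is unchanged, but $\tau_0$ changes.

**Part 2, necessity of $n\ge k+2$.** Let $n\le k+1$. We construct an unidentified parameter and show that all nearby parameters are also unidentified.

Choose any $K$, and $\epsilon\in(0,1)$ with $K(2,\cdot)>\epsilon K(1,\cdot)$. Set $\lambda\equiv1/k$ and
$$d(1)=\gamma(1,1),\qquad d(u)=\gamma(1+\epsilon,2)\quad(u\ge2),\qquad d^*=\gamma(1+\epsilon,1),$$
where $\gamma$ makes $\sum_{a,u}\nu_a(u)=1$. Choose the $k+1$ positive probability vectors
$$F_1(1,\cdot),\dots,F_1(k,\cdot),F_0(2,\cdot)\tag{16}$$
so that they span $\mathbb R^n$ and $F_1(2,1)<\min\{F_1(1,1),F_0(2,1)\}$. Set $F_0(1,\cdot)=F_1(2,\cdot)$, and choose the remaining rows freely. Then $\omega(1,1)>0>\omega(2,1)$. Choose $m$ so that its first two rows differ exactly at $s=1$.

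At $v=\iota_1+\epsilon\iota_2$,
$$\Xi(v,d^*)=\frac{\gamma\epsilon}k\{F_1(2,\cdot)-F_0(1,\cdot)\}=0.$$
Thus $C_\epsilon$ gives an observationally equivalent parameter, and (14) is nonzero. At this solution,
$$\frac{\partial\Xi}{\partial v_u}=\frac\gamma kF_1(u,\cdot)\quad(u\ge2),\qquad \frac{\partial\Xi}{\partial d_a^*}=-\frac1k\{F_a(1,\cdot)+\epsilon F_a(2,\cdot)\}.$$
These vectors have the same span as (16), so the derivative is onto.

The implicit function theorem gives a continuous solution $(v,d^*)$ of (13), with $v_1=1$, for all nearby parameters. Let $C$ have first row $v$ and remaining rows $(1-v_u)\iota_u$. Its columns sum to one, and all its rows satisfy (13). By continuity, invertibility, positivity and $\tau_0^*\ne\tau_0$ persist. The effect is therefore unidentified on an open set.

**Part 3.** The left side of (15) is a nonzero rational function of the parameters, so (15) holds almost everywhere. Fix a parameter at which it holds.

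If Assumption 4(a) is dropped, relabel type 2 as type 1 independently with probability $\epsilon$, in both samples. Then generate $W$ from $K^*$ and $Y$ from $m^*$, as defined by (12) with $C=C_\epsilon$. Randomization is preserved, and Assumptions 1–3, 4(b) and 4(c) hold by construction. The observed law is unchanged, while (14) is nonzero for small $\epsilon$.

If Assumption 4(b) is dropped, pick $s$ with $\omega(1,s)\ne\omega(2,s)$ and any $w$. For small $t$, change $P(Y=1\mid u,s,w)$ in both samples by
$$\frac{t}{Q_{\mathrm O}(1,s)K(1,w)}\quad\text{at }u=1,\qquad -\frac{t}{Q_{\mathrm O}(2,s)K(2,w)}\quad\text{at }u=2.$$
The other assumptions and the observed law are preserved. The effect changes by $t\{\omega(1,s)-\omega(2,s)\}$. ∎

### A.8 Proof of Theorem 5

Fix a fold and condition on its training data. By Theorem 3(i), $\Phi(b^*,c)=\tau_0$ for every $c$. Since $c^*$ is a surrogate bridge, $\Phi(b,c^*)=\Phi(b^*,c^*)=\tau_0$ for every $b$. Therefore
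$$\Phi(\hat b,\hat c)-\tau_0=B(\hat b-b^*,\hat c-c^*).$$
Combining this identity with (10) and Assumption 8 gives
$$\mathbb E_{\mathrm E}[\hat H_{\mathrm E}]+\mathbb E_{\mathrm O}[\hat H_{\mathrm O}]=\tau_0+o_P(N^{-1/2}).$$

The scores are finite sums of products of bounded functions and $\mu$-integrals of such products. The consistency conditions and Jensen's inequality thus give $\|\hat H_g-H_g^*\|_{L_2(P_g)}=o_P(1)$ for $g\in\{\mathrm E,\mathrm O\}$. By conditional Chebyshev, the centered fold average of $\hat H_g-H_g^*$ is $o_P(N^{-1/2})$.

The weight of a fold is the same in both samples up to $O(1/N)$. Summing over folds gives
$$\hat\tau-\tau_0=\sum_{g\in\{\mathrm E,\mathrm O\}}\frac1{N_g}\sum_{i:G_i=g}\bigl(H^*_{g,i}-\mathbb E_g[H_g^*]\bigr)+o_P(N^{-1/2}).$$
The central limit theorem for two independent samples gives the limit law.

Conditional Markov's inequality gives $N_g^{-1}\sum_i(\hat H_{g,i}-H^*_{g,i})^2=o_P(1)$. Together with the law of large numbers, this proves consistency of the sample variances. The coverage statement follows from Slutsky's theorem. ∎

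## Appendix B: Connection to Hung and Chen's Identification Results

**The model.** Our Assumptions 2 and 3 correspond to their Assumptions 5 and 6. The randomization in our Assumption 1 is part of their Assumption 4. In proving their Theorem 1, they obtain $A\perp Y\mid(S,U,X)$ in the experiment from unconfoundedness and the absence of a direct effect. We assume this consequence directly.

We state two conditions in the form in which their proof uses them. Overlap is required for $(U,S,X)$, and completeness of $Z$ is conditional on $(S,X)$.

**The outcome bridge.** At $J=0$ there are no ladder equations, (4) is (2), and Assumption 7 is completeness of $Z$. Theorem 1 then uses neither Assumption 4 nor Assumption 5, and is their Theorem 1.

**The surrogate bridge and the estimator.** At $J=0$,
$$\Phi(b,c)=\mathbb E_1[h_0]-\mathbb E_0[h_0]+\mathbb E_{\mathrm O}[q_0(Y-h_0)].$$
This is constant in $h_0$ when $q_0$ is the difference of their two surrogate bridge functions. With that choice, $\hat\tau$ is their multiply robust estimator. The remainder is $B(\delta b,\delta c)=-\mathbb E_{\mathrm O}[\delta q_0\,\delta h_0]$, and our weak norms are bounded by their projected errors.
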